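# The Horizon Dependence of Reinforcement Learning under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-homogeneous tabular Markov decision process with total reward at most $1$, the regret need not depend on the horizon $H$. We determine what happens when the state is seen through noise. Consider an observable POMDP with $S$ hidden states, $A$ actions and $O$ observations, and hence $d=\Theta(S^2A+SO)$ parameters. We prove that the regret over $K$ episodes is at most
$$(\log HK)^{O(d)}\sqrt K$$
for large $H$. Earlier guarantees for this class are polynomial in $H$. We also prove a lower bound of $(\log H)^{\Omega(d)}\sqrt K$ when $O\gtrsim S+A$ and $H,K$ are large. It holds at every positive noise level. Thus the horizon costs a power of $\log H$ whose exponent is, up to a constant factor, the number of parameters. In particular, every regret bound that is polynomial in the size of the model must be polynomial in $H$, even with ten hidden states.

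The upper bound shows that the prediction error of a model is locally a polynomial of logarithmic degree in its parameters. The lower bound hides the reward in rare excursions of length $\Theta(\log H)$, which can be recognized only with an accurate estimate of $\Omega(d)$ parameters at once.

## 1 Introduction

In episodic reinforcement learning (RL), an agent faces an unknown environment for $K$ episodes of $H$ steps each. Suppose that the dynamics do not change with the step and that an episode pays at most $1$ in total. A longer horizon then adds neither parameters nor reward. Jiang and Agarwal [1] asked whether it must still make learning polynomially harder.

For tabular Markov decision processes (MDPs), the answer is no. Following [2–5], Zhou, Zhang, Fazel and Du [6] obtained regret $\widetilde O(\sqrt{SAK}+S^8A^3)$, with no dependence on $H$ even in the logarithms.

These results assume that the agent sees the state. The standard tractable model without this assumption is the *observable* partially observable MDP (POMDP), in which different distributions over hidden states produce different distributions over observations. To our knowledge, all regret bounds for this class are polynomial in $H$. This leaves the question:

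> ***How much does a long horizon cost when the state is hidden?***

**Our contribution.** We answer this question up to a constant factor in the exponent. Let $\alpha\in(0,1]$ be the observability parameter of Definition 1, and put $d=S+S^2A+SO$.

**Theorem 1 (Informal version of Theorems 2 and 3).** *Fix $\alpha\in(0,1)$, $S\ge10$, $A\ge3$ and $O\ge\max\{2S,A,160\}$. For all large $H$ and $H^6\le K\le H^{10}$, the minimax regret of time-homogeneous $\alpha$-observable POMDPs is*
$$(\log H)^{\Theta(d)}\sqrt K,$$
*where the constants in the exponent are absolute.*

The upper bound holds for all sizes and all $K$, with $\log H$ replaced by $O(\log(dHK))$. With three actions, the lower bound already holds when $K$ is polylogarithmic in $H$. There are three consequences.

1. Every observable POMDP of fixed size can be learned from $\mathrm{polylog}(H)$ episodes.
2. Horizon-free regret does not survive any fixed amount of observation noise. At $\alpha=1$, the observations form a tabular MDP and [6] applies. At every $\alpha<1$, the exponent is $\Omega(d)$.
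3. No bound of the form $\mathrm{poly}(S,A,O,\log(HK))\sqrt K$ exists. With $S=10$, $A=3$ and $O=\Theta(\log H)$, the regret is $H^{\Omega(1)}\sqrt K$.

The proofs rest on three ideas.

- **Local polynomial structure.** The parameter space splits into $(\log H)^{O(d)}$ cells. On each cell, the prediction error along any trajectory is comparable to a sum of squares of polynomials of degree $O(\log H)$.
- **One potential update per episode.** We charge whole trajectories to an elliptical potential, so that $H$ appears only inside logarithms.
- **Critical excursions.** We tune a rare hidden excursion so that its likelihood ratio has fourth moment exactly one. An agent that knows the parameters can exploit the excursion. Any other agent gathers information more slowly by a factor $(\log H)^{\Omega(d)}$.

### 1.1 Related Works

**Dependence on the horizon.** Logarithmic dependence for tabular MDPs was obtained in [2, 3] and removed in [4–6]. The remaining logarithmic gap to contextual bandits is studied in [7]. Wang, Zhou, Lui and Sun [8] obtain logarithmic dependence for fully observed model classes of small eluder dimension, using maximum likelihood and Hellinger distances. Our upper bound follows that outline, and its main task is to bound the corresponding dimension for POMDPs. Zhou, Wang and Du [9] treat latent MDPs whose hidden context is revealed after each episode. Here nothing is revealed.

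**Observable POMDPs.** General POMDPs can require exponentially many episodes [10]. Observability was introduced in [11], and polynomial guarantees under it were developed in [12–14]. Our algorithm is the optimistic maximum likelihood method of Liu, Chung, Szepesvári and Jin [13], run on finite-window models. Golowich, Moitra and Rohatgi [16] proved that windows of logarithmic length suffice; we include a short proof of the form we need. The lower bounds of [15] let the dynamics vary with the step, so their number of parameters grows with $H$.

| Paper | Model | Regret | Dependence on $H$ |
|---|---|---|---|
| [5] | Tabular MDP | $\widetilde O(\sqrt{S^9A^3K})$ | None |
| [6] | Tabular MDP | $\widetilde O(\sqrt{SAK}+S^8A^3)$ | None |
| [13] | Observable POMDP | $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$ | Polynomial |
| **Theorem 2** | Observable POMDP | $(\log dHK)^{O(d)}\sqrt K$ | Polylogarithmic |
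| **Theorem 3 (lower bound)** | Observable POMDP | $(d^{-1}\log H)^{\Omega(d)}\sqrt K$ | Polylogarithmic |

*Table 1. Comparison for fixed $\alpha<1$. The last row assumes $d\le c\log H$.*

**Roadmap.** Section 2 defines the model. Section 3 explains the obstacles and the main ideas. Section 4 gives the algorithm, and Section 5 lists open questions. The formal statements and all proofs are in the appendix.

## 2 Problem Setting

**Basic notation.** We write $[n]=\{1,\dots,n\}$. Distributions are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm. For distributions $p,q$, let $\mathrm{TV}(p,q)=\frac12\|p-q\|$ and $\mathsf h(p,q)=1-\sum_o\sqrt{p(o)q(o)}$. We use the standard inequalities
$$\mathrm{TV}^2\le1-(1-\mathsf h)^2\le2\mathsf h.\tag{1}$$

**Episodic time-homogeneous POMDPs.** A model $\theta=(\mu,P,\mathbb O)$ is a vector in $[0,1]^d$. An episode starts from $s_1\sim\mu$. At step $h$, the agent sees $o_h\sim\mathbb O(\cdot\mid s_h)$ and chooses $a_h$. The state then moves to $s_{h+1}\sim P(\cdot\mid s_h,a_h)$. The agent sees only $\tau=(o_1,a_1,\dots,o_H,a_H)$.

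The reward is a known function $R(\tau)\in[0,1]$. This includes nonnegative rewards $r(o_h,a_h)$ whose sum is at most $1$ on every feasible trajectory, by taking $R=\min\{1,\sum_hr(o_h,a_h)\}$. The lower bound uses only rewards of this kind.

**Policies and regret.** A policy $\pi$ may be randomized and may depend on the whole history. Let $\mathbb P_\theta^\pi$ be the law of $\tau$. For the true model $\theta^*$, put $V^\pi=\mathbb E^\pi_{\theta^*}R$ and $V^*=\max_\pi V^\pi$. If the agent plays $\pi^k$ in episode $k$, then
$$\mathrm{Regret}_H(K)=\sum_{k=1}^K\bigl(V^*-V^{\pi^k}\bigr).$$

**Definition 1 (Observability).** A model is *$\alpha$-observable* if $\|z\mathbb O\|\ge\alpha\|z\|$ for all $z\in\mathbb R^S$. More generally, it is *$(m,\alpha)$-observable* if, for every policy $\pi$ and every $z\in\mathbb R^S$,
$$\sum_y\Bigl|\sum_sz(s)\,\mathbb P^\pi_\theta(y\mid s_1=s)\Bigr|\ge\alpha\|z\|,$$
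where $y$ ranges over the first $m$ observation-action pairs.

The two notions agree for $m=1$. Every emission matrix of rank $S$ is $\alpha$-observable for some $\alpha>0$. Taking $m>1$ allows more hidden states than observations.

## 3 Technique Summary

### 3.1 Hardness

Horizon-free tabular analyses count visits to each state-action pair. The analysis in [6] also discretizes a monotone sequence of value vectors with $S$ coordinates. In a POMDP, the counts are unobserved and value functions are defined on a continuum of beliefs.

Observability lets the agent forget everything except the last $L=O(\log H)$ steps. This gives a fully observed process, but it has $(OA)^L=H^{\Omega(1)}$ states. A horizon-free tabular theorem applied to this process is therefore still polynomial in $H$.

A lower bound faces the opposite difficulty. A fixed number of parameters cannot describe an arbitrary password of growing length. Moreover, observability exposes any hidden state that persists for long.

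### 3.2 Solutions

**Local polynomial structure.** The prediction made from a window is a ratio of two polynomials in $\theta$. Both have degree $O(L)$ and nonnegative coefficients. If every parameter is fixed up to a factor $1+O(1/L)$, then every denominator is fixed up to a constant factor. On such a cell, the Hellinger error is comparable to a quadratic form in $L^{O(d)}$ monomials. The same monomials serve all windows.

**One potential update per episode.** A sum of $H$ such quadratic forms is again one quadratic form. Its size enters the elliptical potential only logarithmically. A stopping argument then bounds the value error by the expected total Hellinger error, truncated at one.

**Critical excursions.** In the hard instance, the state is usually *cold* and occasionally becomes *hot*. Pressing a button in a hot state wins. Pressing it in a cold state risks ending the episode, which limits the agent to about $\sqrt H$ presses.

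The posterior odds of being hot behave like $z_{h+1}=X_{h+1}(z_h+\rho)$, where $X$ depends on $N=\Theta(d)$ unknown parameters. We arrange that $\mathbb EX^4=1$, so the odds have a polynomial tail, as in Kesten's theorem [20]. The useful presses follow unusual windows of length $t=\Theta(\log H)$. Two independent parameter vectors select nearly disjoint sets of such windows: their overlap is $O(N/t)^{N/2}$. This is the factor familiar from universal coding [21], and we compute it by the second-moment method [22].

## 4 Algorithm Description

**Finite model class.** Given $m\le H$, $\alpha$ and $\delta\in(0,1)$, set
$$M=\Bigl\lceil\frac{16dHK}{\alpha\delta}\Bigr\rceil,\qquad J=\lceil512\,\alpha^{-4}\ln M\rceil,\qquad L=mJ,\qquad\beta=\ln\frac{4M^d}{\delta}.$$
Let $\Theta$ be the set of $(m,\alpha/2)$-observable models whose entries are all positive multiples of $1/M$. Then $|\Theta|\le M^d$.

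**Window models.** Let $T_{o,a}(s,s')=\mathbb O(o\mid s)P(s'\mid s,a)$. For a sequence $x$ of observation-action pairs, let $T_x$ be the product of the corresponding matrices. The *context* $x_h$ consists of the last $\min\{L,h-1\}$ pairs before step $h$. Let $\nu_x=\mu$ if $x$ has fewer than $L$ pairs, and let $\nu_x$ be uniform otherwise. Define
$$f_\theta(x,o)=\sum_s(\nu_xT_x)(s)\,\mathbb O(o\mid s),\qquad f_\theta(x)=\sum_of_\theta(x,o),\qquad q_\theta(o\mid x)=\frac{f_\theta(x,o)}{f_\theta(x)}.\tag{2}$$
The *window model* $\mathbb Q^\pi_\theta$ draws $o_h\sim q_\theta(\cdot\mid x_h)$ and draws actions from $\pi$.

**Algorithm 1 (Optimistic likelihood on windows).** For $k=1,\dots,K$:

1. Compute $\mathcal L_k(\theta)=\sum_{j<k}\sum_{h}\ln q_\theta(o_h^j\mid x_h^j)$ for each $\theta\in\Theta$.
2. Let $\Theta_k=\{\theta\in\Theta:\mathcal L_k(\theta)\ge\max_{\theta'\in\Theta}\mathcal L_k(\theta')-2\beta\}$.
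3. Choose $\theta^k\in\Theta_k$ and $\pi^k$ to maximize the expected reward under $\mathbb Q_{\theta^k}^{\pi^k}$.
4. Run $\pi^k$ and record the trajectory $\tau^k$.

## 5 Discussion

Under partial observability, the horizon costs $(\log H)^{\Theta(d)}$, compared with no cost in tabular MDPs. Several questions remain. The constants in the two exponents are far apart, and the exponents are not matched when $A$ is much larger than $O$. Algorithm 1 enumerates models, and we make no claim about efficient computation. Finally, we do not know whether every POMDP of fixed size, without observability, can be learned from $\mathrm{polylog}(H)$ episodes.

# Appendix

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ such that, on every $(m,\alpha)$-observable POMDP with $m\le H$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Regret}_H(K)\le\Bigl(\frac{Cm}{\alpha^4}\ln\frac{dHK}{\alpha\delta}\Bigr)^{2d+1}\sqrt K.$$

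**Theorem 3 (Lower bound).** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. Take integers $n\ge1$ and $1\le A_0\le b$, and put*
$$S=8n+2,\qquad A=A_0+2,\qquad O=S+2b,\qquad N=2nb+2n^2A_0.$$
*Suppose that $64\le N\le c_\alpha\ln H$, and let $G=(N^{-1}\ln H)^{N/32}$. Suppose also that $K\ge H^6$, or that $A=3$ and $K\ge G^4$. Then for every algorithm there is an $\alpha$-observable POMDP of these sizes on which*
$$\mathrm{Regret}_H(K)\ge G\sqrt K$$
*with probability at least $3/4$. Its reward $r(o,a)$ is known and nonnegative, and totals at most $1$ per episode.*

To deduce Theorem 1, take $n=\lfloor(S-2)/8\rfloor$, $b=\lfloor(O-S)/2\rfloor$ and $A_0=\min\{A-2,b\}$. Pad the model with duplicate actions, unused observations, and unreachable states that have their own observations. Then $N\ge64$ and $N=\Theta(d)$, and $G\ge(\ln H)^{N/64}$ for large $H$. For the third consequence in Section 1, take $n=A_0=1$ and choose $b$ so that $N$ is close to $c_\alpha\ln H$.

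**Organization.** Appendix A proves two general lemmas. Appendix B proves Theorem 2, and Appendix C proves Theorem 3.

## A Technical Lemmas

### A.1 Filter Contraction

The following is a version of the stability theorem of [16]. For row vectors $u\ge0$ and $v$, define
$$\operatorname{dist}(v,u)=\min_{\lambda\in\mathbb R}\|v-\lambda u\|,\qquad\Phi(u,v)=\sqrt{\|u\|\operatorname{dist}(v,u)}.$$

**Lemma 1.** *Let $(T_y)$ be nonnegative matrices, and put $g_y=T_y\mathbf 1$. Suppose that $\sum_yg_y=\mathbf 1$ and that $\sum_y|zg_y|\ge\alpha\|z\|$ for all $z$. Then*
$$\sum_y\Phi(uT_y,vT_y)\le(1-\alpha^4/32)\,\Phi(u,v).$$

*Proof.* If $\Phi(u,v)=0$, both sides vanish. Otherwise, replace $v$ by a minimizer $z=v-\lambda u$, which changes neither side. By homogeneity, assume $\|u\|=\|z\|=1$. Put $\varepsilon=\bigl\||z|-u\bigr\|$, where $|z|$ is taken coordinatewise.

Suppose that $\varepsilon\ge\alpha/2$. The distributions $(ug_y)_y$ and $(|z|g_y)_y$ are then at total variation distance at least $\alpha^2/4$. By (1),
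$$\sum_y\Phi(uT_y,zT_y)\le\sum_y\sqrt{(ug_y)(|z|g_y)}\le\sqrt{1-\alpha^4/16}\le1-\alpha^4/32.$$

Suppose instead that $\varepsilon<\alpha/2$. Let $t_y\in\{\pm1\}$ be the sign of $zg_y$. Since $z-t_yu=(z-t_y|z|)+t_y(|z|-u)$,
$$\operatorname{dist}(zT_y,uT_y)\le\|(z-t_yu)T_y\|\le|z|g_y-|zg_y|+\bigl||z|-u\bigr|g_y.$$
The right side sums to at most $1-\alpha+\varepsilon\le1-\alpha/2$. By Cauchy–Schwarz, $\sum_y\Phi(uT_y,zT_y)\le\sqrt{1-\alpha/2}\le1-\alpha^4/32$. ∎

### A.2 From Steps to Trajectories

Inequalities of the next type are classical [17].

**Lemma 2.** *Let $\mathbb P,\mathbb Q$ be trajectory laws under the same policy, with positive history-dependent observation kernels $p_h,q_h$. Put $\ell=\sum_h\mathsf h(p_h,q_h)$ and $\varepsilon=\mathbb E_{\mathbb P}\min\{1,\ell\}$. Then $\mathrm{TV}(\mathbb P,\mathbb Q)\le10\sqrt\varepsilon$.*

*Proof.* Write $\mathsf h_h=\mathsf h(p_h,q_h)$. Call step $h$ *early* if $\sum_{t\le h}\mathsf h_t\le1/2$. This is determined before $o_h$ is drawn. Let $\mathbb Q'$ use $q_h$ at early steps and $p_h$ at all other steps. Define
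$$F=\sqrt{d\mathbb Q'/d\mathbb P},\qquad\ell'=\sum_{h\text{ early}}\mathsf h_h,\qquad\Pi=\prod_{h\text{ early}}(1-\mathsf h_h)\ge1-\ell'\ge\tfrac12.$$
All expectations below are under $\mathbb P$. Successive conditioning gives $\mathbb E[F/\Pi]=1$. Put $\kappa=1-\mathbb EF$. Since $\mathbb E(F-1)^2=2\kappa$, $\mathbb E\ell'\le\varepsilon$ and $\mathbb E\ell'^2\le\varepsilon/2$,
$$\kappa=\mathbb E\Bigl[F\,\frac{1-\Pi}{\Pi}\Bigr]\le2\,\mathbb E[F\ell']\le2\varepsilon+2\sqrt{\kappa\varepsilon}\le4\varepsilon+\frac\kappa2.$$
Hence $\kappa\le8\varepsilon$, and (1) gives $\mathrm{TV}(\mathbb P,\mathbb Q')\le4\sqrt\varepsilon$. The laws $\mathbb Q'$ and $\mathbb Q$ agree on every trajectory with $\ell\le1/2$. Therefore
$$\mathrm{TV}(\mathbb Q',\mathbb Q)\le\mathbb Q'(\ell>1/2)\le2\varepsilon+4\sqrt\varepsilon.$$
Add the two bounds and use $\varepsilon\le1$. ∎

## B Regret Analysis

### B.1 Reduction to Window Models

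**Lemma 3.** *There is $\theta^\circ\in\Theta$ such that $\mathrm{TV}(\mathbb P^\pi_{\theta^*},\mathbb Q^\pi_{\theta^\circ})\le\delta/(4K)$ for every $\pi$.*

*Proof.* Round each probability vector $p$ in $\theta^*$, of length $j\le d$, as follows. Give coordinate $i$ the mass $(1+\lfloor(M-j)p_i\rfloor)/M$, and put the remainder on the first coordinate. The result dominates $(1-d/M)p$, so it is within $d/M$ of $p$ in total variation. Call the rounded model $\theta^\circ$.

By coupling, $\mathrm{TV}(\mathbb P^\pi_{\theta^*},\mathbb P^\pi_{\theta^\circ})\le2Hd/M$. Likewise, the $m$-step law from each state changes by at most $4md/M\le\alpha/2$ in $\ell_1$. Thus $\theta^\circ\in\Theta$.

Now work in $\theta^\circ$. For $h\le L$, the window prediction of $o_h$ is exact. For $h>L$, condition on the history before step $h-L$. Let $v$ be the conditional law of $s_{h-L}$ and let $u$ be uniform, so that $v\le Su$.

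For a window $x$, let $\pi(x)$ be the product of its action probabilities, and put $v_x=\pi(x)vT_x$ and $u_x=\pi(x)uT_x$. Then $x$ has conditional probability $\|v_x\|$. The normalizations of $v_x$ and $u_x$ are the true belief and the window belief about $s_h$. For every $\lambda$,
$$\frac{v_x}{\|v_x\|}-\frac{u_x}{\|u_x\|}=\frac{v_x-\lambda u_x}{\|v_x\|}+\frac{\lambda\|u_x\|-\|v_x\|}{\|v_x\|}\cdot\frac{u_x}{\|u_x\|}.$$
So the two beliefs are within $\operatorname{dist}(v_x,u_x)/\|v_x\|$ in total variation. We also have $\operatorname{dist}(v_x,u_x)\le\|v_x\|\le S\|u_x\|$. The expected distance between the beliefs is therefore at most
$$\sum_x\operatorname{dist}(v_x,u_x)\le\sqrt S\sum_x\Phi(u_x,v_x)\le\sqrt S\,(1-\alpha^4/512)^J\le d/M.$$
Here we applied Lemma 1, with parameter $\alpha/2$, to each of the $J$ blocks of $m$ steps, including the action probabilities in the matrices.

The same bound holds for the two predictions of $o_h$. Summing over $h$ gives $\mathrm{TV}(\mathbb P^\pi_{\theta^\circ},\mathbb Q^\pi_{\theta^\circ})\le Hd/M$. Finally, $3Hd/M\le\delta/(4K)$. ∎

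By coupling the $K$ episodes, we may assume from now on that the environment is $\mathbb Q_{\theta^\circ}$. This costs $\delta/4$ in probability and at most $1$ in regret. Write $q_\circ=q_{\theta^\circ}$, and define
$$\ell(\tau,\theta)=\sum_{h=1}^H\mathsf h\bigl(q_\theta(\cdot\mid x_h),q_\circ(\cdot\mid x_h)\bigr).$$

### B.2 Optimism

**Lemma 4.** *With probability at least $1-\delta/4$, for every $k$ we have $\theta^\circ\in\Theta_k$ and $\sum_{j<k}\ell(\tau^j,\theta^k)\le2\beta$.*

*Proof.* At each step, $\sqrt{q_\theta/q_\circ}$ has conditional mean $1-\mathsf h\le e^{-\mathsf h}$. Hence, for each $\theta$, the exponential of
$$\tfrac12\bigl(\mathcal L_k(\theta)-\mathcal L_k(\theta^\circ)\bigr)+\sum_{j<k}\ell(\tau^j,\theta)\tag{3}$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta/4$, (3) is at most $\beta$ for all $k$ and $\theta$. Since $\ell\ge0$, this gives $\theta^\circ\in\Theta_k$. The second claim follows from $\mathcal L_k(\theta^k)\ge\mathcal L_k(\theta^\circ)-2\beta$. ∎

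### B.3 Bound of the Total Prediction Error

Put $D=2L+1$ and $r=(D+1)^d$.

**Lemma 5.** *On the event of Lemma 4,*
$$\sum_{k=1}^K\min\{1,\ell(\tau^k,\theta^k)\}\le E:=16\,(D\ln M+2)^d\,r\,(r+16\beta)\ln(1+8HK).$$

*Proof.* Partition $\Theta$ into cells according to the vector $(\lfloor D\ln\theta_i\rfloor)_{i\le d}$. Since $\theta_i\in[1/M,1]$, there are at most $(D\ln M+2)^d$ cells. Fix a cell $\mathcal C$ and a point $\bar\theta\in\mathcal C$.

By (2),
$$\mathsf h\bigl(q_\theta(\cdot\mid x),q_\circ(\cdot\mid x)\bigr)=\sum_o\frac{\bigl(f_\theta(x,o)-q_\circ(o\mid x)f_\theta(x)\bigr)^2}{2f_\theta(x)\Bigl(\sqrt{f_\theta(x,o)}+\sqrt{q_\circ(o\mid x)f_\theta(x)}\Bigr)^2}.\tag{4}$$
Both $f_\theta(x,o)$ and $f_\theta(x)$ are polynomials in $\theta$ of degree at most $D$ with nonnegative coefficients. On $\mathcal C$, each is within a factor $e$ of its value at $\bar\theta$. So each denominator in (4) is within a factor $e^2<8$ of its value at $\bar\theta$.

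Freeze the denominators at $\bar\theta$ and sum (4) along $\tau$. The resulting function $g_\tau$ is a sum of squares of polynomials of degree at most $D$, and
$$\tfrac18\,\ell(\tau,\theta)\le g_\tau(\theta)\le8\,\ell(\tau,\theta)\le8H\qquad(\theta\in\mathcal C).\tag{5}$$

Let $\phi(\theta)$ be the vector of monomials of degree at most $D$. The span of $\phi(\mathcal C)$ has dimension $r'\le r$. Choose a basis of this span from $\phi(\mathcal C)$ with maximum volume, as in [18], and let $\psi(\theta)$ be the coordinate vector of $\phi(\theta)$. By Cramer's rule, $\psi(\theta)\in[-1,1]^{r'}$. On $\mathcal C$ we can write
$$g_\tau(\theta)=\psi(\theta)^\top B_\tau\,\psi(\theta),\qquad B_\tau\succeq0.$$
Evaluating (5) at the basis points gives $\operatorname{tr}B_\tau\le8Hr'$.

We now use the elliptical potential argument [19]. Let $\Sigma_k=I+\sum_{j<k:\,\theta^j\in\mathcal C}B_{\tau^j}$. If $\theta^k\in\mathcal C$, then Lemma 4 and (5) give $\psi(\theta^k)^\top\Sigma_k\psi(\theta^k)\le r+16\beta$. Consequently,
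$$\ell(\tau^k,\theta^k)\le8(r+16\beta)\operatorname{tr}(\Sigma_k^{-1}B_{\tau^k}).$$
We have $\min\{1,t\}\le2\ln(1+t)$ for $t\ge0$, and $1+\operatorname{tr}B\le\det(I+B)$ for $B\succeq0$. Hence
$$\min\{1,\ell(\tau^k,\theta^k)\}\le16(r+16\beta)\ln\frac{\det\Sigma_{k+1}}{\det\Sigma_k}.$$
These terms telescope over the episodes with $\theta^k\in\mathcal C$, and $\ln\det\Sigma_{K+1}\le r\ln(1+8HK)$. Sum over the cells. ∎

### B.4 Putting All Together

*Proof of Theorem 2.* Let $Y_k=\min\{1,\ell(\tau^k,\theta^k)\}$, and let $\varepsilon_k$ be its conditional mean before episode $k$. On $[0,1]$ we have $e^{-y}\le1-y/2$, so $\mathbb E\exp\sum_k(\varepsilon_k/2-Y_k)\le1$. Thus, with probability at least $1-\delta/4$,
$$\sum_k\varepsilon_k\le2\sum_kY_k+2\ln(4/\delta).$$

When $\theta^\circ\in\Theta_k$, the optimistic choice bounds the regret of episode $k$ by $\mathrm{TV}(\mathbb Q^{\pi^k}_{\theta^k},\mathbb Q^{\pi^k}_{\theta^\circ})$. By Lemma 2, this is at most $10\sqrt{\varepsilon_k}$. Lemmas 3–5 and Cauchy–Schwarz now give, with probability at least $1-\delta$,
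$$\mathrm{Regret}_H(K)\le1+10\sqrt{2K\bigl(E+\ln(4/\delta)\bigr)}.$$

Let $\Gamma=C'm\alpha^{-4}\ln M$ for a large absolute constant $C'$. Then $D+1\le\Gamma$, $D\ln M+2\le\Gamma^2$ and $\beta\le(d+1)\ln M\le\Gamma^d$. Hence $E=O(\Gamma^{4d+1})$, which proves the theorem. ∎

## C Proof of the Lower Bound

In this section, $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. We choose $c_\alpha$ last.

Put $u=N^{-1}\ln H\ge1/c_\alpha$, so that $G=u^{N/32}$ and $u\le\sqrt G$. For small enough $c_\alpha$, the horizon exceeds any required constant, and
$$C^N\le G,\qquad C\ln H\le G,\qquad G^8\le H^{1/8}.\tag{6}$$

### C.1 The Hard Instances

Fix $\Delta\in(0,1]$, and put
$$\epsilon=\frac{1-\alpha}3,\qquad\eta=H^{-1/2},\qquad\rho=\Delta H^{-5/8},\qquad I=[n]\times\{+,-\}.$$
An instance is specified by $\omega\in[0,1/2]^N$. Its coordinates are $\omega_{i,j}$ and $\omega_{i,a,l}$, for $i\in I$, $j\in[b]$, $a\in[A_0]$ and $l\in[n]$.

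**States.** There are $4n$ *positions*, written $\mathsf d_i$ and $\mathsf r_i$ for $i\in I$. Each position has a *cold* state and a *hot* state. The episode is *live* while it is in one of these states. It starts in the cold state of a fixed position $\mathsf d_i$. Two further states, $\mathsf{win}$ and $\mathsf{end}$, emit their own names and always move to $\mathsf{end}$.

**Observations.** A state at $\mathsf d_i$ always emits a *tag*. A state at $\mathsf r_i$ emits a tag with probability $1-\epsilon$ and a *letter* otherwise.

- A tag consists of the correct position and a label, cold or hot. The label is correct with probability $1-\epsilon$.
- A letter is an element of $[b]\times\{+,-\}$. It is uniform in a cold state. In the hot state at $\mathsf r_i$, it equals $(j,\pm)$ with probability $(1\pm\omega_{i,j})/(2b)$.

The tags and the two terminal observations already give $\|z\mathbb O\|\ge(1-\epsilon)(1-2\epsilon)\|z\|\ge\alpha\|z\|$. So every instance is $\alpha$-observable.

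**Moves.** A *cold move* ends in a cold state, and a *hot move* ends in a hot state. From $\mathsf d_i$, both go to $\mathsf r_i$. From $\mathsf r_i$, a cold move goes to $\mathsf d_{i'}$ with $i'$ uniform. A hot move from $\mathsf r_i$ under $a\in[A_0]$ goes to $\mathsf d_{(l,\pm)}$ with probability $(1\pm\omega_{i,a,l})/(2n)$. The position is always determined by the observed history.

For a position $v$, let $\Lambda(v,a,o)$ be the probability that the next observation is $o$ after a hot move, divided by that probability after a cold move. With $\mathbb E$ taken over the observation after a cold move, define
$$\lambda(v,a)=(\mathbb E\Lambda^4)^{-1/4}\le1,\qquad X=\lambda\Lambda.$$
There is $B=B(\alpha)\ge2$ such that $\Lambda,\lambda,X\in[1/B,B]$.

Given the next position, each of its two tags has probability at least $\epsilon(1-\epsilon)$. Their values of $X$ differ by a factor $((1-\epsilon)/\epsilon)^2\ge4$. Hence $\operatorname{Var}(X^2)\ge c$. So for some $\gamma=\gamma(\alpha)<1$ and all $v,a$,
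$$\mathbb EX^4=1,\qquad\mathbb EX^2\le\gamma.\tag{7}$$

**Actions.** There are $A_0$ waiting actions and two others.

- *Wait $a\in[A_0]$.* Make a hot move with probability $\rho$ from a cold state, and with probability $(1-\rho)\lambda(v,a)$ from a hot state. Otherwise make a cold move.
- *Press.* From a hot state, go to $\mathsf{win}$; call this a *hit*. From a cold state, go to $\mathsf{win}$ or $\mathsf{end}$ with probability $\eta$ each, and otherwise make a cold move.
- *Quit.* Go to $\mathsf{win}$ or $\mathsf{end}$ with probability $1/2$ each.

**Rewards.** The letter $(j,\pm)$ *requests* the waiting action $1+(j\bmod A_0)$. Every other observation requests waiting action $1$. An action is *legal* if it is press, quit or the requested action. Set
$$r(o,a)=\tfrac12\,\mathbb I[o=\mathsf{win}]+\tfrac1{2H}\,\mathbb I[a\text{ is legal at }o].$$
The total reward is at most $1$. Let $\mathsf{Ill}$ be the event that an episode contains an illegal action. It is impossible when $A=3$.

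**Posterior odds.** Let $z_h$ be the odds, in instance $\omega$, that $s_h$ is hot given the history through $o_h$. Set $z_h=0$ once the episode is no longer live. Then $z_1=0$, and $z_{h+1}=0$ after a press. After a wait, Bayes' rule gives
$$z_{h+1}=\Lambda\cdot\frac{\rho+(1-\rho)\lambda z_h}{1-\rho+(1-(1-\rho)\lambda)z_h}.$$
It follows that
$$\frac{1-\rho}{1+z_h}\,X(z_h+\rho)\le z_{h+1}\le X(z_h+C\rho).\tag{8}$$

**The null model.** Setting $\rho=0$ gives a trajectory law $\mathbb P_0^\pi$ that does not depend on $\omega$. It can be generated from a *cold stream*, which is a sequence of positions and observations produced by cold moves alone. The agent sees this stream while the episode is live. Along the stream, let $X_h$ be the value of $X$ for the move into step $h$ under the requested action. By (7), $\mathbb E[X_h^4\mid\text{past}]=1$ and $\mathbb E[X_h^2\mid\text{past}]\le\gamma$.

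### C.2 The Value of Knowing the Instance

**Lemma 6.** *In every instance, $V^*\ge\frac34+c\Delta/\ln H$.*

*Proof.* Put $w=H^{1/8}$ and $\zeta=\rho w/2\le H^{-1/2}$. Choose an integer $t_1=\Theta(\ln H)$ with $w^2\gamma^{t_1}\le1/2$. Consider the following legal policy. At steps $h\le H-2$, it presses if $z_h\ge\zeta$ and otherwise plays the requested action. It quits at step $H-1$.

We claim that, from any live history at a step $h\le H-2-t_1$,
$$\mathbb P(\text{a hit occurs in steps }h,\dots,h+t_1)\ge c\rho w^{-3}.\tag{9}$$
If $z_h\ge\zeta$, the policy presses at once and hits with probability at least $\zeta/2$. So suppose that $z_h<\zeta$. Then $s_h$ is cold with probability at least $1/2$.

Continue the history by a cold stream, and put $W_t=X_{h+1}\cdots X_{h+t}$, with $W_0=1$. Update the odds along the stream by the waiting rule. Let $\sigma$ be the first $t\ge1$ with $z_{h+t}\ge\zeta$.

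In the true instance, starting from a cold state, consider the event that $t\le t_1$ consecutive hot moves occur and produce a given observation sequence. Its probability is at least $\rho(1-\rho)^tW_t\ge\rho W_t/2$ times the probability of that sequence in the cold stream. So the left side of (9) is at least
$$\tfrac14\,\rho\;\mathbb E[W_\sigma;\ \sigma\le t_1].$$

For $1\le t\le\min\{\sigma,t_1\}$, the lower bound in (8) gives
$$z_{h+t}\ge\Bigl(\frac{1-\rho}{1+\zeta}\Bigr)^t\rho W_t\ge\frac{\rho W_t}2.$$
Thus $W_t<w$ whenever $t<\sigma$ and $t\le t_1$. In particular, $W_\sigma\le Bw$ on $\{\sigma\le t_1\}$. Since $W_t^4$ is a martingale,
$$\mathbb E[W_\sigma^4;\ \sigma\le t_1]=1-\mathbb E[W_{t_1}^4;\ \sigma>t_1]\ge1-w^2\gamma^{t_1}\ge\tfrac12.$$
Hence $\mathbb E[W_\sigma;\ \sigma\le t_1]\ge\frac12(Bw)^{-3}$, which proves (9).

Let $p$ be the probability of a hit. Let $p'$ be the probability that a press in a cold state leads to $\mathsf{win}$ or $\mathsf{end}$. At each press, these two outcomes have conditional probabilities in the ratio $z_h:2\eta$. Therefore
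$$p\ge\frac{\zeta}{2\eta}\,p'=\frac{\Delta}{4}\,p'.$$

If $p+p'>1/2$, it follows that $p\ge\Delta/16$. Otherwise, the episode is live at each step $h\le H-2$ with probability at least $1/2$. Applying (9) to at least $H/(2t_1)$ disjoint blocks then gives
$$p\ge\frac{c\rho H}{w^3t_1}\ge\frac{c\Delta}{\ln H}.$$
The policy wins with probability $(1+p)/2$, so its value is $3/4+p/4$. ∎

### C.3 Overlap of Two Instances

Along the cold stream, put $W_{h,t}=X_{h-t+1}\cdots X_h$ for $1\le t<h$. Let $\omega$ be uniform on $[0,1/2]^N$. For a function $F$ of the stream and $\omega$, define the mixed norm
$$\|F\|_*=\Bigl(\mathbb E_{\rm stream}\bigl[(\mathbb E_\omega F^2)^2\bigr]\Bigr)^{1/4}.$$

**Lemma 7.** *For $t\ge4$, we have $\|W_{h,t}\|_*\le(CN/t)^{N/8}$.*

*Proof.* Take two vectors $\omega,\omega'$, and mark quantities for $\omega'$ with a prime. Put $U_h=X_h^2X_h'^2\ge B^{-4}$. By (7),
$$\mathbb E[1-U_h\mid\text{past}]=\tfrac12\,\mathbb E\bigl[(X_h^2-X_h'^2)^2\mid\text{past}\bigr]\ge0.\tag{10}$$
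Condition on the stream through step $h$. Telescoping the product and using (10),
$$1-\mathbb E[U_{h+1}\cdots U_{h+4}]\ge c\sum_{j=1}^4\mathbb E\bigl(X_{h+j}^2-X_{h+j}'^2\bigr)^2.\tag{11}$$

Any four consecutive moves contain three of the form $\mathsf r\to\mathsf d_i\to\mathsf r_i\to\mathsf d$, where $i$ is uniform. We associate a pair of equally likely outcomes with each coordinate of $\omega$.

- For $\omega_{i,j}$, take the move from $\mathsf d_i$ and the letters $(j,\pm)$. Each outcome has probability $\epsilon/(4nb)$.
- For $\omega_{i,a,l}$, take the move from $\mathsf r_i$ under requested action $a$, and the cold-labelled tags of $\mathsf d_{(l,\pm)}$. Since $A_0\le b$, action $a$ is requested with probability at least $\epsilon/(2A_0)$. So each outcome has probability at least $c/(n^2A_0)$.

Within each move these pairs are disjoint, and every outcome has probability at least $c/N$.

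On the pair associated with a coordinate $\omega_\iota$, the two values of $X$ satisfy
$$\ln X_+-\ln X_-=\ln\frac{1+\omega_\iota}{1-\omega_\iota}.$$
The right side has derivative at least $2$, and $\ln X$ is a Lipschitz function of $X^2$ for $X\in[1/B,B]$. Hence
$$(X_+^2-X_+'^2)^2+(X_-^2-X_-'^2)^2\ge c\,(\omega_\iota-\omega_\iota')^2.$$
So (11) is at least $c\|\omega-\omega'\|_2^2/N$.

Apply this to $\lfloor t/4\rfloor$ consecutive blocks, and apply (10) to the remaining steps. This gives
$$\mathbb E_{\rm stream}\bigl[W_{h,t}^2W_{h,t}'^2\bigr]\le\exp\bigl(-ct\|\omega-\omega'\|_2^2/N\bigr).$$
Now average over independent uniform $\omega,\omega'$. The left side becomes $\|W_{h,t}\|_*^4$. A Gaussian integral bounds the right side by $2^N(\pi N/(ct))^{N/2}$. ∎

### C.4 Information in One Episode

**Lemma 8.** *For every policy $\pi$,*
$$\mathbb E_\omega\,\mathrm{KL}(\mathbb P_0^\pi\,\|\,\mathbb P_\omega^\pi)\le C\Delta^2\bigl(G^{-5}+H^{1/4}\,\mathbb P_0^\pi(\mathsf{Ill})\bigr).$$

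*Proof.* We use the chain rule over the steps $h\le H-1$. Unmarked expectations are under the null model. Quitting contributes nothing, and neither does any step at which the episode is not live.

After a wait, the likelihood ratio of the next observation is $1+\xi(\Lambda-1)\ge1/B$, where $\xi\le\rho+z_h$ is the probability of a hot move. Bounding KL by the $\chi^2$ divergence shows that the step contributes at most $C(\rho^2+z_h^2)$.

After a press, the law in instance $\omega$ is a mixture of the null law and a point mass at $\mathsf{win}$, with weights in the ratio $1:z_h$. The step contributes
$$\ln(1+z_h)-\eta\ln(1+z_h/\eta)\le z_h^2/(2\eta).$$

Whatever action is played, (7) and (8) give
$$\mathbb E[z_{h+1}^2\mid\text{history},a_h]\le\gamma(z_h+C\rho)^2\le\tfrac{1+\gamma}2\,z_h^2+C\rho^2.\tag{12}$$
In particular, $\mathbb Ez_h^2\le C\rho^2$ for all $h$. Let $\sigma$ be the first live step $h\le H-1$ with an illegal action, or $\infty$ if there is none. Iterating (12) from $\sigma$ gives
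$$\mathbb E\sum_{h>\sigma}z_h^2\le C\,\mathbb E[z_\sigma^2+H\rho^2;\ \sigma<\infty].$$

Let $I_h$ indicate that either $h=\sigma$, or $h<\sigma$ and the agent presses at the live step $h$. These indicators do not depend on $\omega$. Each press leaves the live states with probability $2\eta$, so $\mathbb E\sum_hI_h\le1+1/(2\eta)\le1/\eta$. Collecting the contributions,
$$\mathrm{KL}(\mathbb P_0^\pi\,\|\,\mathbb P_\omega^\pi)\le CH\rho^2+\frac C\eta\,\mathbb E\sum_hI_hz_h^2+\frac{CH\rho^2}\eta\,\mathbb P_0^\pi(\mathsf{Ill}).\tag{13}$$

For $h\le\sigma$, all earlier actions at live steps are legal. So (8) gives $z_h\le C\rho\sum_{t<h}W_{h,t}$. Split this sum at $t_0=\lfloor\ln H/(16\ln B)\rfloor$. The terms with $t\le t_0$ sum to at most $2B^{t_0}\le2H^{1/16}$. For the other terms, put
$$Y_h=\mathbb E_\omega\Bigl(\sum_{t_0<t<h}W_{h,t}\Bigr)^2.$$
Since $N/8\ge2$, the triangle inequality for $\|\cdot\|_*$, Lemma 7 and (6) give
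$$(\mathbb EY_h^2)^{1/2}\le\Bigl(\sum_{t>t_0}(CN/t)^{N/8}\Bigr)^2\le t_0^2\,(CN/t_0)^{N/4}\le(\ln H)^2\,C^N\,G^{-8}\le G^{-5}.$$
By Cauchy–Schwarz, $\mathbb E\sum_hI_hY_h\le\sqrt{H/\eta}\;G^{-5}$. Recalling $\eta=H^{-1/2}$, we obtain
$$\frac1\eta\,\mathbb E_\omega\mathbb E\sum_hI_hz_h^2\le C\rho^2\bigl(H^{9/8}+H^{5/4}G^{-5}\bigr).$$
Substitute this into (13), and use $\rho^2=\Delta^2H^{-5/4}$ and $H^{-1/8}\le G^{-8}$. ∎

### C.5 Putting All Together

*Proof of Theorem 3.* Set $\Delta=G^2/\sqrt K\le1$ and $T=\lceil H^2\sqrt K\rceil$. Given an algorithm, define its *truncation*: it follows the algorithm until $T$ episodes containing an illegal action have been completed, and afterwards plays only quit.

Under the null model, the law of the chosen policies does not depend on $\omega$. By the chain rule and Lemma 8, the divergence between the $K$-episode laws of the truncation, averaged over $\omega$, is at most
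$$C\Delta^2\bigl(KG^{-5}+H^{1/4}T\bigr)\le\frac CG+\frac{CG^4H^{9/4}}{\sqrt K}.$$
The second term is absent when $A=3$. Otherwise $K\ge H^6$. In both cases, (6) makes the total at most $1/32$. Fix an $\omega$ for which the divergence is at most $1/32$. By Pinsker's inequality, the two laws are within $1/8$ in total variation.

Let $\mathcal E$ be the event that at least $T$ episodes contain an illegal action, or that the number of wins is at most $K/2+2\sqrt K$. In either model, this event has the same probability for the algorithm and for its truncation. In the null model, each episode is won with conditional probability at most $1/2$. The Azuma–Hoeffding inequality therefore gives $\mathbb P_0(\mathcal E)\ge1-e^{-8}$, and so
$$\mathbb P_\omega(\mathcal E)\ge7/8-e^{-8}.$$

Now run the original algorithm on instance $\omega$. Let $p_k$ and $q_k$ be the conditional probabilities of a win and of $\mathsf{Ill}$ in episode $k$. A hot state is visited with probability at most $H\rho$, so
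$$V^{\pi^k}\le\frac12+\frac{p_k}2-\frac{q_k}{2H},\qquad p_k\le\frac12+H\rho.$$
By Azuma–Hoeffding, except with probability $2e^{-8}$, the sum $\sum_kp_k$ is at most the number of wins plus $2\sqrt K$, and $\sum_kq_k$ is at least the number of episodes with an illegal action minus $2\sqrt K$. Assume these two bounds and $\mathcal E$. Together they hold with probability at least $7/8-3e^{-8}>3/4$.

If the number of wins is at most $K/2+2\sqrt K$, then $\sum_kV^{\pi^k}\le3K/4+2\sqrt K$. Otherwise, at least $T$ episodes contain an illegal action, and
$$\sum_kV^{\pi^k}\le\frac{3K}4+KH\rho-\frac{T-2\sqrt K}{2H}\le\frac{3K}4+\Bigl(G^2H^{3/8}-\frac H4\Bigr)\sqrt K\le\frac{3K}4.$$

On the other hand, Lemma 6 and (6) give
$$KV^*\ge\frac{3K}4+\frac{cG^2\sqrt K}{\ln H}\ge\frac{3K}4+3G\sqrt K.$$
Hence $\mathrm{Regret}_H(K)\ge(3G-2)\sqrt K\ge G\sqrt K$ with probability at least $3/4$. ∎
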